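# Ideal Denoising with spikes and sines is intractable if sparse noisy parity is hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a signal $s\in R^n$ be observed in unit Gaussian white noise, and let two orthonormal bases be available: the spikes, and a basis of sinusoids (the real Fourier basis or a discrete cosine basis). By a theorem of Donoho and Johnstone, a fast algorithm comes within a logarithmic factor of the ideal risk in the better of the two bases. Exhaustive search comes equally close to the ideal risk for *superpositions* of spikes and sines. We ask whether any fast algorithm can do this too.

The answer is no, under an average-case complexity hypothesis. The hypothesis says that random noisy parity equations, of logarithmic arity and with polynomially small noise rate, cannot be told from random labels by circuits of quasi-polynomial size.

**Theorem:** *Assume this hypothesis and fix $0<\gamma<1/4$. For every polynomial-time estimator $\hat s$ and every large $n$, some signal $s$ is a sum of at most*

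$$k_n=n\exp(-(\log n)^\gamma)$$

*spikes and sines, has entries of size at most $n^{o(1)}$, and satisfies*

$$E\|\hat s-s\|_2^2\ \ge\ (1-o(1))\,n .$$

Thus, in the worst case over $k_n$-term signals, no efficient method improves asymptotically on the raw data, while exhaustive search has risk $O(k_n\log n)$. The estimator need not return a sparse fit. The dictionary is fixed and explicit, and $n$ is arbitrary, for instance prime. The same result holds for spikes and Walsh functions when $n$ is a power of two.

The loss of efficiency exceeds every power of $\log n$. We do not show that it reaches a power of $n$.

**Key Words.** Spikes and Sines. Overcomplete Dictionaries. Oracles for adaptation. Computational lower bounds. Learning Parity with Noise.

## 1 Introduction

Consider data

$$y_x=s_x+z_x,\qquad x=0,\dots,n-1, \tag{1}$$

with $(z_x)$ i.i.d. $N(0,1)$, and judge an estimator by its risk $R(\hat s,s)=E\|\hat s-s\|_2^2$. Donoho and Johnstone [16] showed that a basis for de-noising can be chosen from a large library at logarithmic cost in risk. For the libraries of Coifman and Wickerhauser [13], the choice can also be computed quickly.

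A signal containing both transients and oscillations may be sparse in no single basis. The natural next step was to use several bases at once, as in Matching Pursuit [25] and Basis Pursuit [11]. The union of spikes and sines became the standard test case [15]. For this dictionary, efficient methods are near-ideal when the number of terms is at most a small multiple of $\sqrt n$, or when the terms are placed at random. Whether some efficient method is near-ideal for *all* signals is not settled by the lower bounds for sparse regression. Those bounds encode a hard problem in the dictionary, and here the dictionary is given in advance.

We show that, if sparse noisy parity is hard in the sense of Section 3, no such method exists. The hard problem is encoded entirely in the signal. The signals we construct have $n^{1-o(1)}$ terms, but fewer than $n/(\log n)^C$ for every $C$.

## 2 Ideal De-noising in two bases at once

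Call an orthonormal basis $(\psi_\nu)$ of $R^n$ *sinusoidal* if

$$\psi_\nu(x)=c_\nu\cos(2\pi\omega_\nu x+\varphi_\nu),\qquad \omega_\nu\in[0,1),$$

and each half-open interval of length $1/n$ contains $\omega_\nu$ for at most two indices $\nu$. Examples are the real Fourier basis and the discrete cosine bases of types II and IV. Let $\mathcal D$ be the union of such a basis with the $n$ coordinate vectors, or spikes. We call its members *atoms*, and write $N_{\mathcal D}(s)$ for the least number of atoms whose span contains $s$.

An oracle which names the best set of atoms on which to project achieves the ideal risk

$$\mathcal R(s,\mathcal D)=\min_{\mathcal S}\ \{\|s-P_{\mathcal S}s\|_2^2+\dim\mathcal S\}\ \le\ N_{\mathcal D}(s),$$

where $\mathcal S$ ranges over spans of atoms. This can be far below the ideal risk in either basis alone. A spike of height $\sqrt n$ at the origin, added to the constant 1, has ideal risk at least $n/2$ in both the spike and the Fourier basis. In their union its ideal risk is at most 2.

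If computation is free, this oracle is easy to mimic. Gaussian concentration and a union bound give

$$E\max_{\mathcal S}\|P_{\mathcal S}z\|_2^2\le C\,j\log(4n/j), \tag{2}$$

the maximum being over spans of $j$ atoms. Orthogonality plays no role here. Accordingly, the minimum complexity estimator of [16], taken over all sets of atoms and with a suitable penalty, satisfies

$$R(\hat s,s)\le C\log n\cdot(1+\mathcal R(s,\mathcal D))\qquad\text{for all } s; \tag{3}$$

see [6]. Its definition calls for a search through exponentially many sets.

## 3 Ideal De-Noising by efficient algorithms

We call a sequence of estimators *efficient* if it is computed by randomized Boolean circuits of size at most $\exp((\log n)^C)$, for some constant $C$. The circuit reads $y$ in fixed-point notation, to any precision its size allows, and may output any vector. This includes all polynomial-time algorithms working in finite precision.

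Our assumption concerns the following testing problem. Let $t$ be an integer and let $q=2^t$. A secret $\tau\in\{0,1\}^q$ is drawn uniformly. An *equation* is a uniformly random tuple $u=(u_1,\dots,u_t)$ of distinct indices, together with a label.

- In the *planted* case, the label is $\tau(u_1)+\dots+\tau(u_t)$ modulo 2, flipped independently with probability $q^{-\delta}$.
- In the *null* case, the labels are independent fair bits.

**Parity Hypothesis.** *There is a $\delta\in(0,1/4]$ such that, for every $C$ and all large $t$, no circuit of size $2^{t^C}$ which is given $\lfloor q^{\delta t}\rfloor$ equations has acceptance probabilities differing by $1/2$ or more in the two cases.*

This is the sparse learning parity with noise problem, also called noisy XOR [19, 1]. For small $\delta$, the best attacks we know take time $\exp(q^{1-O(\delta)})$. The hypothesis excludes only size $\exp((\log q)^C)$. It is unproved, and we discuss it in Section 5.

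**Theorem 1** *Assume the Parity Hypothesis. Fix $0<\gamma<1/4$ and put $k_n=n\exp(-(\log n)^\gamma)$. For each $n$ let $\mathcal D$ consist of the spikes and a sinusoidal basis, and let $\hat s$ be an efficient estimator. Then for all large $n$ there is a signal $s$, depending on $\hat s$, with*

$$N_{\mathcal D}(s)\le k_n,\qquad \|s\|_\infty\le n^{o(1)},\qquad R(\hat s,s)\ge(1-o(1))\,n. \tag{4}$$

*For this signal, $\|\hat s-s\|_2^2\ge n/2$ with probability at least $1/\log n$. When $n$ is a power of two, the same holds with the Walsh basis in place of the sinusoids.*

The estimator $\hat s=y$ has risk $n$, so (4) determines the best worst-case risk of efficient estimators over $k_n$-term signals, including the constant. It rules out (3) for efficient estimators, even with $\log n$ replaced by any of its powers. The probability statement also rules out inequalities of the kind proved in [16], which hold with probability $1-O(1/n)$.

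The conclusion passes to any dictionary in which every spike and every $\psi_\nu$ is a combination of $(\log n)^{O(1)}$ elements: apply the theorem with a slightly larger $\gamma$. An example is the union of the Fourier basis with a compactly supported orthonormal wavelet basis.

There is also a consequence for data compression.

**Corollary.** *Assume the Parity Hypothesis. There is an absolute constant $c_0>0$ such that no efficient algorithm, on every input $y$, finds a combination of at most $c_0n$ atoms whose squared error exceeds that of the best $k_n$-term approximation by at most $n/8$.*

Indeed, apply such an algorithm to (1) with $N_{\mathcal D}(s)\le k_n$; rounding the data has negligible effect. Its output obeys $\|\hat s-s\|_2^2\le2\langle z,\hat s-s\rangle+n/8$. Hence

$$\|\hat s-s\|_2^2\le4\max_{\mathcal S}\|P_{\mathcal S}z\|_2^2+n/4,$$

with $\mathcal S$ spanned by at most $2c_0n$ atoms. For small $c_0$, (2) makes the risk at most $n/2$, contrary to (4).

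## 4 Proof by Masking Argument

The parity of $t$ bits usually agrees with a polynomial of much lower degree. So if all tuples $u$ are laid out on a grid, most labels of a planted instance agree with a function having few frequencies. The difficulty is that only a very sparse random subset of the grid may be shown to the estimator. The other values of the function would reveal the secret, and they are too numerous to cover with spikes.

We cover them with larger values coming from other instances. The unwanted values of those instances are covered in turn, and so on. Only a small fraction of the points is left to be covered by spikes.

**Parameters.** Fix $\gamma<\gamma'<1/4$, and put $t=\lceil(\log n)^{\gamma'}\rceil$, $q=2^t$ and $\epsilon=\delta/100$. Set

$$\ell=t^2,\qquad m=\lceil(1-50\epsilon)\ell\rceil,\qquad r=\lceil\ell/\epsilon\rceil,\qquad D=\lceil\epsilon t\rceil,$$

$$J=2^{\ell-m},\qquad Q=\lceil2^{m+9\epsilon\ell}\rceil,\qquad \theta=2^{-\epsilon^2t/32},\qquad n_0=2^{\ell r}.$$

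All inequalities below are for large $n$. Every power of $t$ is $o(1/\theta)$, and every power of $1/\theta$ is $o(J)$. Also

$$J\le2^{\delta\ell/2},\qquad Q\le2^\ell,\qquad n_0=2^{O(t^4)}=n^{o(1)},\qquad \log n\le t^{1/\gamma'}.$$

Let $V=(\mathbb Z/q)^t$, so that $|V|=2^\ell$. A *standard set* $E\subset V$ contains each point independently with probability $2^{-m}$. Its expected size is $J$.

A *planted labelling* of $E$ is made by drawing a fresh secret $\tau$ and labelling as in the planted case. Tuples with a repeated entry get independent fair bits. A *null labelling* consists entirely of independent fair bits.

**A polynomial for parity.** Interpolate the function $v\mapsto v\bmod2$ at the $D+1$ consecutive integers starting from $v_0=\lfloor(t-D)/2\rfloor$. Let $g_\tau(u)$ be the value of the interpolant at $v=\sum_i\tau(u_i)$. We use two properties.

P1. *The function $g_\tau$ is integer valued, and $|g_\tau|\le4^t$. It is a sum, over the $D$-subsets $I$ of $\{1,\dots,t\}$, of functions $g_{\tau,I}$ which depend only on $(u_i)_{i\in I}$ and are bounded by $8^t$.*

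Newton's formula writes the interpolant as $\sum_{j\le D}\Delta_j\binom{v-v_0}{j}$, with integers $|\Delta_j|\le2^j$. The binomial coefficients are integers of size at most $2^{t+j}$, which gives the first claim. Now expand multilinearly in the bits $\tau(u_i)$. Each coefficient is at most $2^D4^t$ in size, and each monomial can be assigned to a $D$-set containing its variables.

P2. *Call a planted labelling of $E$ good if it differs from $g_\tau$ at no more than $\theta^3J$ points of $E$. A planted labelling of a standard set is good with probability at least $1-\theta^5$.*

A mismatch requires a flipped label, a repeated entry, or a sum $v$ outside the interpolation nodes. For uniform $u$, Hoeffding's inequality bounds the probability by

$$2^{-\delta t}+t^22^{-t}+2e^{-(D-1)^2/2t}\le\theta^8 .$$

Markov's inequality gives P2.

**Cells and levels.** Put $n'=n_0\lfloor n/n_0\rfloor$. Expand each integer $0\le x<n'$ as

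$$x=n_0x_0+\sum_{a=1}^r\sum_{i=1}^t x_{a,i}\,q^{(i-1)r+a-1},\qquad 0\le x_{a,i}<q. \tag{5}$$

This identifies $x$ with $(x_0;x_1,\dots,x_r)$, where $x_a=(x_{a,i})_i\in V$. For $S\subset\{1,\dots,r\}$ and $u\in V$, let $x\oplus_Su$ be the point obtained by adding $u$, in the group $V$, to each $x_a$ with $a\in S$.

Put $w_0=(1/2-\epsilon)r$. For integers $w_0\le w\le r$,

$$\pi_w:=\binom wm\Big/\binom rm\ \ge\ (1/2-2\epsilon)^m\ \ge\ 2^{-m-8\epsilon\ell},$$

so that $Q\pi_w\ge2^{\epsilon\ell}$. Fix $m$-subsets $S_1,\dots,S_Q$ of $\{1,\dots,r\}$ such that every set of size $w\ge w_0$ contains between $Q\pi_w/2$ and $2Q\pi_w$ of them. Independent uniform choices have this property with high probability, by Chernoff's inequality and a union bound over $2^r$ sets.

For each $\rho\le Q$, the maps $x\mapsto x\oplus_{S_\rho}u$ split the points into orbits of size $2^\ell$. We call these the *cells* of direction $\rho$; cells with different $\rho$ count as different. Choose a base point $x^c$ in each cell $c$, and identify $c$ with $V$ through $u\mapsto x^c\oplus_{S_\rho}u$.

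Draw independent, uniformly random functions $\phi_1,\dots,\phi_r:V\to\{0,1\}$. The *level* of a point is $\phi(x)=\sum_a\phi_a(x_a)$. For a cell $c$ of direction $\rho$, define its *live set* and its level by

$$E_c=\{x\in c:\ \phi_a(x_a)=1\text{ for all }a\in S_\rho\},\qquad w(c)=m+\sum_{a\notin S_\rho}\phi_a(x^c_a).$$

Finally draw independent uniform variables $U_c\in[0,1]$. Say that $c$ is *used* if $w(c)\ge w_0$ and $U_c\le t/(Q\pi_{w(c)})$. The $\phi_a$ and the $U_c$ together form the *layout*. It has three properties.

C1. *The points of $E_c$ have level $w(c)$. All other points of $c$ have strictly lower level.*

This is immediate from the definitions.

C2. *$E_c$ is a standard set, independent of $w(c)$ and $U_c$.*

For $a\in S_\rho$, the arguments $x^c_a+u$ are distinct as $u$ varies. The level $w(c)$ involves only the other functions $\phi_a$.

C3. *A given point is live in at most $2t$ used cells on average, and is live in none with probability at most $\theta^2$. The expected number of used cells is at most $2tn'/J$.*

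A point of level $w\ge w_0$ is live in between $Q\pi_w/2$ and $2Q\pi_w$ cells. Given the $\phi_a$, these are used independently, each with probability $t/(Q\pi_w)$. So the mean number used is at most $2t$, and none is used with probability at most $e^{-t/2}$. A point has level below $w_0$ with probability at most $e^{-2\epsilon^2r}$. For the last claim, C2 shows that $\sum_{c\text{ used}}|E_c|$ has mean $J$ times the expected number of used cells.

**Registers.** Give each point $x<n'$ one *register* for every used cell in which it is live. If there is no such cell, give it a single *spare* register. Designate one register at each point as its first. A register at $x$ holds an integer modulo

$$B_x=2^{2\ell(r+1-\phi(x))},$$

read as a number in $\{0,\dots,B_x-1\}$. Lower levels thus have much larger ranges.

Let $\sigma_x$ be the sum of the registers at $x$, with $\sigma_x=0$ for $x\ge n'$, and put $s^0=2^{-\ell}\sigma$. Define the truncated risk

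$$R_t(\hat s,s)=\frac1{n'}\,E\sum_{x<n'}\min\big((\hat s_x-s_x)^2,\ t\big).$$

Call a register at $x$ *extreme* if its content is within $\theta^3B_x$ of $0$ or of $B_x$. The *score* of the register contents is $R_t(\hat s,s^0)$ if at most $\theta n'$ registers are extreme, and is $0$ otherwise. It lies in $[0,t]$.

**Building the signal.** All registers start at zero. There is one *step* $(c,j)$ for each used cell $c$ and each $0\le j<2\ell(r+1-w(c))$. We take the steps in order of decreasing $w(c)$, breaking ties by a fixed rule. Step $(c,j)$ chooses a labelling $b$ of $E_c$ and adds $2^jb(x)$ to the register of $c$ at each $x\in E_c$. After the last step, an independent uniform value is added to each spare register.

There are at most $n^2$ possible pairs $(c,j)$. By C3, the expected number $Z$ of steps actually taken satisfies

$$Z\le 2\ell(r+1)\cdot2tn'/J\le n'/(\theta J). \tag{6}$$

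The *value* of a partly built configuration is its expected final score if all remaining steps simply add null labellings. At step $(c,j)$, let $v(b)$ be the value after adding the labelling $b$. We choose $b$ as follows, with $T=n^6$.

1. Make $T$ independent draws of all the randomness in the definition of $v$: the remaining labellings, the spare values, the noise $z$, and the coins of $\hat s$. Averaging over these same draws for every $b$ gives an estimate $\hat v(b)$.
2. Independently draw one null labelling $b^0$ and $T$ planted labellings $b^1,\dots,b^T$ of $E_c$.
3. If $\hat v(b^0)>\hat v(b^i)$ for every good $b^i$, $i\geq1$, use $b^0$. We call this a *null step*.
4. Otherwise use a good $b^i$ with largest $\hat v$, and let $\tau$ be its secret. In addition, add $2^jg_\tau(x)$ to the first register at every $x\in c\setminus E_c$. We call this a *planted step*, and the extra addition its *spill*.

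The spill completes the labels to a function with few frequencies. The essential point is that *the spill does not change the value.* By C1 it falls only on points of level below $w(c)$. No step belonging to a register at such a point has yet been taken. In the definition of the value, that register is therefore still to receive an independent addend, uniform modulo $B_x$. Its present content is irrelevant.

The construction leads to the following bound.

**Masking Bound.** *Assume the Parity Hypothesis. For some outcome of the construction, $R_t(\hat s,s^0)\ge1-o(1)$ and*

$$\sigma=\sum_{\rho\le Q}\ \sum_{|I|=D}H_{\rho,I}+e. \tag{7}$$

*Here $e$ has at most $2\theta n$ nonzero entries, $|H_{\rho,I}|\le2^{O(t^4)}$, and*

$$H_{\rho,I}(x\oplus_{S_\rho}u)=H_{\rho,I}(x)\quad\text{whenever } x<n' \text{ and } u_i=0\text{ for all }i\in I. \tag{8}$$

We first deduce Theorem 1. Lemma 3 below supplies a set of *interior* points, omitting at most $2\theta n$ points, on which each $H_{\rho,I}$ is extremely close to a sum $\tilde H_{\rho,I}$ of few sinusoids. Define

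$$s=2^{-\ell}\Big(\sum_{\rho,I}\tilde H_{\rho,I}+e\Big)\ \text{ at interior points},\qquad s=s^0\ \text{ elsewhere}.$$

This signal uses at most $4\theta n$ spikes. By Lemma 3, the number of sinusoids is at most

$$Q\,2^t\cdot4^{t+1}2^{-(1-4\epsilon)\ell}\,n\ \le\ 16\cdot8^t\,2^{-37\epsilon\ell}\,n\ \le\ \theta n .$$

Hence $N_{\mathcal D}(s)\le5\theta n\le k_n$. The lemma also gives, with $p=\lfloor q^\epsilon\rfloor$,

$$\|s-s^0\|_2\le4^{-p}\sqrt n\,2^{O(t^4)}\le1/n,$$

because $p$ exceeds every power of $t$. In particular $\|s\|_\infty\le2^{O(t^4)}=n^{o(1)}$.

The laws of $y$ under $s$ and under $s^0$ are within $1/n$ in total variation. The truncated square is bounded by $t$ and is $2\sqrt t$-Lipschitz. Therefore $R_t(\hat s,s)\ge1-o(1)$, and (4) follows since $n'\sim n$. The averaged truncated loss is at most $t$, so it exceeds $0.51$ with probability at least $0.48/t$. This gives the probability statement.

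For the Walsh basis, replace addition modulo $q$ by bitwise addition throughout. Then $n'=n$, and (8) says that $H_{\rho,I}$ is invariant under a subgroup of order $q^{t-D}$ of the dyadic group. It is therefore exactly a combination of $n/q^{t-D}$ Walsh functions, and we take $s=s^0$. This proves Theorem 1.

We turn to the Masking Bound. We show that the value starts near 1, that it hardly decreases, and that few spikes are needed.

*The initial value.* Given the layout, null labellings make all registers independent and uniform. By C3, the expected number of extreme registers is at most $(2t+1)n'\cdot3\theta^3$. The chance that more than $\theta n'$ are extreme is therefore $o(1/t)$.

Fix $x$. Condition on the layout, on $y$, and on all registers except the first one at $x$. The conditional law of $z_x$ is the standard Gaussian restricted to an arithmetic progression, of spacing $2^{-\ell}$ and with at least $2^{2\ell}$ terms. With probability $1-o(1)$, this progression extends beyond both ends of $[-\ell,\ell]$. On that event the conditional law tends weakly to $N(0,1)$, uniformly in the conditioning.

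For fixed $K$, the functions $z\mapsto\min((z-a)^2,K)$, $a\in R$, are uniformly bounded and uniformly Lipschitz. Their least Gaussian mean tends to 1 as $K\to\infty$. Estimating $s^0_x$ is the same as estimating $z_x$, so every estimator has truncated mean-squared error at least $1-o(1)$ at $x$. The expected initial value is thus at least $1-o(1)$.

*The change in value.* The mean of $v(b^0)$ is the value before the step. The chosen labelling $b$ has $\hat v(b)\ge\hat v(b^0)$, so

$$v(b)\ge v(b^0)-2\max_{0\le i\le T}|\hat v(b^i)-v(b^i)| .$$

By Hoeffding's inequality, the maximum has mean at most $t\sqrt{\log(2T+2)/T}$. The spill changes nothing. Summing over at most $n^2$ steps shows that the expected final score is at least $1-o(1)$.

*The spikes.* Define $H_{\rho,I}$ by placing $2^jg_{\tau,I}$ on the cell $c$, for every planted step $(c,j)$ of direction $\rho$, and summing. By P1, it obeys (8) and the stated bound. Define $e$ by (7). Then $e_x=0$ unless one of the following occurs.

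(a) The point $x$ has a spare register.

(b) In some planted step, $x$ is live and its label differs from $g_\tau(x)$.

(c) In some null step, $x$ is live.

(d) The total added to the first register at $x$ lies outside $[0,B_x)$.

By C3, the expected number of points of type (a) is at most $\theta^2n'$. By goodness and (6), the same bound holds for type (b).

For type (c), Lemma 2 below bounds the expected number of null steps by $\theta^2n'/J$. Those with $|E_c|\le2J$ therefore contribute at most $2\theta^2n'$ points on average. When $|E_c|>2J$ we have $|E_c|\le2(|E_c|-J)^2/J$. By C2 and (6), such steps contribute at most $2Z\le\theta^2n'$ on average.

So types (a)–(c) together exceed $\theta n'$ points with probability at most $5\theta$. The score is at most $t$, and $\theta t\to0$. Hence some outcome has at most $\theta n'$ such points and score at least $1-o(1)$. Fix that outcome.

The spill at a point $x$ comes from at most $Q$ cells, each of level at least $\phi(x)+1$. Its total size is at most

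$$Q\,4^t\,2^{2\ell(r-\phi(x))}\le4^t2^{-\ell}B_x\le\theta^3B_x .$$

The other additions to the first register total a number in $[0,B_x)$. Thus (d) can occur only if that register is extreme. Our outcome has positive score, so there are at most $\theta n'$ points of type (d). The Masking Bound follows.

**Lemma 2** *Assume the Parity Hypothesis. For all large $n$, the expected number of null steps is at most $\theta^2n'/J$.*

**Proof.** Suppose this fails for infinitely many $n$; for these, $Z\ge1$. We build a test whose input is a standard set $E$ together with a labelling $b$.

The test draws a uniform pair $(c,j)$ and a layout. It repeats this until $(c,j)$ is a step of the layout. Each trial succeeds with probability at least $Z/n^2$, so $n^3$ trials suffice except with probability $e^{-n}$.

Let $\rho$ be the direction of $c$. The test now redraws the functions $\phi_a$, $a\in S_\rho$, conditionally on $E_c=E$. To do so, it sets the $m$ bits $(\phi_a(x^c_a+u))_{a\in S_\rho}$ all to one when $u\in E$. When $u\notin E$, it draws them uniformly from the other patterns. Whether $(c,j)$ is a step does not depend on these functions. Since $E$ is standard, the redrawing leaves the joint law of the pair and the layout unchanged.

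The test then runs the construction up to step $(c,j)$, drawing its own secrets for the earlier steps. At step $(c,j)$ it uses the input $b$ as $b^0$. It accepts if the step is a null step.

If $b$ is a null labelling, the construction has been simulated faithfully. The acceptance probability is the expected number of null steps divided by $Z$. By (6), this is at least $\theta^3$.

If $b$ is planted, condition on $E$, on the layout, on the earlier steps and on the draws defining $\hat v$. Then $b,b^1,\dots,b^T$, taken with their secrets, are independent and identically distributed. Acceptance requires either that $b$ is not good, or that it is the unique best of the good ones. By P2 and symmetry, the acceptance probability is at most $\theta^5+1/(T+1)\le2\theta^5$.

An input for the test can be made from $2J$ equations. Draw the binomial number of distinct-entry tuples in a standard set, and take that many equations. Generate the tuples with repeated entries, and their fair labels, directly. This goes wrong only if the binomial number exceeds $2J$ or two of the equations have the same tuple. The resulting error in total variation is $O(1/J+J^22^{-\ell})=O(1/J)$.

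Run the test on $\lceil\theta^{-4}\rceil$ disjoint batches of equations, and accept if any run accepts. This uses fewer than $q^{\delta t}=2^{\delta\ell}$ equations. In the null case the runs are independent, so the acceptance probability tends to 1. In the planted case it is $O(\theta)$, by a union bound.

The procedure makes polynomially many calls, in $n$, to $\hat s$. Its random variables, including the rounded Gaussians, can be sampled with total error $2^{-n}$ at polynomial cost. With $n$ and the sets $S_\rho$ built in, it is a randomized circuit of size $2^{t^{O(1)}}$. Its coins can be fixed without reducing the gap between the two cases. This contradicts the Parity Hypothesis. ∎

For the last lemma put $L=2^{\lfloor(1-2\epsilon)t\rfloor}$, and recall that $p=\lfloor q^\epsilon\rfloor$. Call $x$ *interior* if $x<n'$ and all its digits $x_{a,i}$ in (5) lie in $[pL,\,q-1-pL]$. Since $pL\le q^{1-\epsilon}$, at most $2rtq^{-\epsilon}n+n_0\le2\theta n$ points are not interior.

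**Lemma 3** *Let $H\in R^n$ satisfy (8) for some $\rho$ and $I$. In any sinusoidal basis there is a combination $\tilde H$ of at most $4^{t+1}2^{-(1-4\epsilon)\ell}n$ basis vectors such that*

$$\Big(\sum_{x\text{ interior}}(H(x)-\tilde H(x))^2\Big)^{1/2}\le4^{-p}\|H\|_2 .$$

**Proof.** Put $d=\sum_{a\in S_\rho}q^{a-1}$ and $d_i=q^{(i-1)r}d$. Let $x$ be interior, and let $v_i$, $i\notin I$, be integers with $|v_i|\le pL$. Adding $\sum_{i\notin I}v_id_i$ to the integer $x$ causes no carries in (5). It therefore agrees with one of the operations in (8), and leaves $H$ unchanged.

Take the $v_i$ independent, each a sum of $p$ independent variables uniform on $\{-L,\dots,L\}$. Expand $H$ in the basis and average over the $v_i$. Their laws are symmetric, so for interior $x$,

$$H(x)=\sum_\nu\langle H,\psi_\nu\rangle\prod_{i\notin I}\kappa(\omega_\nu d_i)\ \psi_\nu(x),\qquad \kappa(\omega)=\left(\frac{\sin\pi(2L+1)\omega}{(2L+1)\sin\pi\omega}\right)^p .$$

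We have $|\kappa|\le1$ everywhere, and $|\kappa(\omega)|\le4^{-p}$ when $\omega$ is at distance at least $1/L$ from the integers.

Let $\Omega$ be the set of $\omega\in[0,1)$ for which the fractional part of $\omega d_i$ lies in $[0,1/L)\cup[1-1/L,1)$ for every $i\notin I$. Let $\tilde H$ consist of the terms above with $\omega_\nu\in\Omega$. Parseval's identity gives the error bound.

It remains to count these terms. If $\omega$ is uniform on $[0,1)$, so is the fractional part of $\omega d$. The condition for index $i$ says that $\log_2L$ specified binary digits of this number are all equal. Different indices involve disjoint sets of digits. So $\Omega$ has measure

$$(2/L)^{t-D}\le4^t\,2^{-(1-4\epsilon)\ell}.$$

Moreover, $\Omega$ is a disjoint union of half-open intervals of length $1/(Ld_t)\ge1/(Ln_0)\ge1/n$. Each of these contains at most $4n$ times its length of the frequencies $\omega_\nu$. The count follows. ∎

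## 5 Discussion

1. *What remains open.* Theorem 1 is conditional and asymptotic, and its constants are far from practical. It says nothing about signals with between $\sqrt n$ and $n^{1-c}$ terms. The obstacle in our proof is that instances on a grid of size $2^\ell$ need a signal of length at least $2^{\ell r}$, with $r$ of order $\ell$. We do not know whether efficient estimators must lose a power of $n$ in this dictionary.

2. *The hypothesis.* Hardness assumptions for sparse noisy parity go back to Feige [19] and Alekhnovich [1]. Polynomially small noise is used in [3], and polylogarithmic arity with $q^{ct}$ equations in [14]. Our hypothesis combines these two features, and asks for hardness against quasi-polynomial circuits. See [27, 12] for algorithms, and [23, 5] for lower bounds in restricted models and related parameter ranges.

   We use only uniformly random equations. This matters, because structured systems can be easy even when they expand well [7]. The cells and levels are what allow a random system to be placed in a highly structured dictionary.

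3. *Literature on spikes and sines.* Donoho and Huo [15] proved exact recovery by $\ell^1$ minimization for up to a constant times $\sqrt n$ terms. Dragotti and Lu [17] improved the constant by a different algorithm. Near-ideal risk at this order of sparsity follows from coherence conditions [9]. Candès and Plan [10] reach order $n/\log n$ terms for random supports and signs, and show that the Lasso can fail on particular signals. Under the Parity Hypothesis, Theorem 1 shows that no efficient estimator can dispense with an assumption on the signal in that range.

4. *Literature on hardness.* Sparse approximation in a general dictionary is NP-hard [26], and is also hard to approximate [20]. The lower bounds in [28, 24] concern specially built designs and methods required to return sparse fits. For unrestricted estimators, the closest results are those of Buhai, Ding and Tiegel [8] and of Kelner, Koehler, Meka and Rohatgi [22]. They obtain a quadratic gap in sample size from a conjecture on sparse principal components. Their gap is larger than ours, but their design matrix is itself the hard instance. We know of no published lower bound against all efficient estimators for spikes and sines.

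5. *Sources of the argument.* Interpolating parity on the middle layers of the cube is classical [4]. Daniely [14] used it to derive the hardness of learning halfspaces from noisy parity, and P1–P2 are his device. Similar interpolation underlies the non-rigidity of Hadamard matrices [2]; see [18] for Fourier matrices. Replacing random pieces one at a time is the hybrid argument of cryptography. Tolerating a small fraction of failed replacements is in the spirit of the hard-core lemma [21]. The new ingredients are the layout, in which instances mask one another, and its realization by sinusoids of arbitrary length.
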